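# The Complexity of Bilateral Coalitions in Networked Contest Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who divide fixed budgets among Tullock lottery contests on a network can sometimes gain by giving resources away. We determine on which network topologies the best transfer from a given donor to a given recipient can be approximated efficiently, for rational data written in binary. The answer depends on the $k$ simple paths joining the two players. If $k=1$, as in every tree, there is a fully polynomial approximation scheme. If the paths reach the donor through distinct edges, as in a cycle, a polynomial-time algorithm achieves ratio $k+\sqrt{2k}+1$. Conversely, fix any connected graph and pair with $k\ge2$. On subdivisions of that graph it is NP-hard to decide whether a mutually beneficial transfer exists, and NP-hard to achieve any constant ratio below $k$. If two paths share their edge at the donor, every constant ratio is NP-hard. The algorithms rest on a recursion of logistic type that equilibrium winning probabilities obey along a path.

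## I. Introduction

An agent who competes on several fronts must decide how to divide its resources, and its rivals face the same decision. A change in one budget can therefore alter contests far away. In particular, an agent may profit from strengthening someone else, because the gift draws its opponents' resources elsewhere.

This effect is best understood for two allies facing one adversary. It was studied in Colonel Blotto games by Kovenock and Roberson [2], and its robustness was examined in [3]. Recent work treats lossy transfers [4], transfers of contests [5] and incomplete information [6]. A separate literature studies equilibria and the propagation of shocks in conflict networks [7]–[9]. Computational work on Tullock contests has addressed equilibria of a single contest [10].

Díaz-García, Bullo and Marden [1] brought budgetary alliances to general networks. They showed that if two players are joined by a path other than a direct edge, then some values and budgets make a transfer mutually beneficial. They proposed gradient dynamics for choosing donations, and observed that the gradient can miss beneficial transfers. They left open both algorithmic guarantees and a full characterization of beneficial alliances.

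In this work we ask: *on which networks can a player find a worthwhile transfer in the game it actually faces?* Our contributions concern one donor and one recipient.

1. We describe how a gift of any size propagates along a unique path.
2. We derive approximation algorithms from this description. To our knowledge, they are the first polynomial-time guarantees for this problem beyond the common-adversary setting.
3. We prove lower bounds on subdivisions of every graph with more than one path between the pair. Unless P = NP, no polynomial-time criterion for beneficial alliances exists, even on cycles.

Several ingredients have precedents. The cost parametrization is from [1], and the variational-inequality approach to conflict networks is from [8]. Sugishita and Carvalho [11] proved bilevel linear programming hard with one leader variable. Like them, we extract many bits from one scalar using folding maps and widely separated weights. Chains that transmit influence in one direction appear in Cournot networks in [12]. Puu [13] showed that best responses of the present form can generate chaos over time. Here the iteration runs along the network, within a single equilibrium.

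Section II gives the model, and Section III the results and an overview of the proof. Section IV shows how local search fails on line graphs, and Section V concludes. Proofs are in the Appendix.

## II. Model

### A. Contest Games in Networks

Let $\mathcal G=(\mathcal P,\mathcal E)$ be a connected simple graph with $n\ge2$ players. Each edge is an item of value $v_{ij}=v_{ji}>0$. Player $i$ splits its budget $B_i>0$ into allocations $x_{ij}\ge0$ against its neighbors $j\in\mathcal N_i$, and receives

$$U_i(x)=\sum_{j\in\mathcal N_i}v_{ij}\frac{x_{ij}}{x_{ij}+x_{ji}}. \tag{1}$$

An item with two zero allocations is shared equally. By Lemma 1 below, Nash equilibria exist and all give the same payoffs $U_i^*$.

### B. Optimal Budgetary Transfers

Fix a donor $a$ and a recipient $b\neq a$. A transfer $\tau\in[0,B_a)$ changes their budgets to $B_a-\tau$ and $B_b+\tau$. Let $u_i(\tau)$ be the resulting equilibrium payoffs. The transfer is *mutually beneficial* if $u_a(\tau)>u_a(0)$ and $u_b(\tau)>u_b(0)$. Lemma 2 shows that the first inequality implies the second, so we study

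$$\mathrm{OPT}=\sup_\tau u_a(\tau).$$

An algorithm has *ratio* $c$ if it returns a transfer with $u_a(\tau)\ge\mathrm{OPT}/c$. Values and budgets are rational, and $L$ is the binary length of the input.

## III. Complexity of Mutually Beneficial Transfers in Networked Contest Games

A *route* is a simple path between $a$ and $b$. The routes are *separated* if no two use the same edge at $a$. A *subdivision* of a graph replaces its edges by internally disjoint paths. Subdividing changes neither the number of routes nor whether they are separated.

**Theorem 1.**

1. *On networks with one route, ratio $1+\varepsilon$ is achievable in time polynomial in $L$ and $1/\varepsilon$.*
2. *On networks with $k$ separated routes, ratio $k+\sqrt{2k}+1$ is achievable in time polynomial in $L$.*
3. *Fix a connected graph $H$ and players $a,b$ with $k\ge2$ routes. For games on subdivisions of $H$, it is NP-hard to decide whether a mutually beneficial transfer from $a$ to $b$ exists. Every constant ratio $c<k$ is NP-hard to achieve. If the routes are not separated, so is every constant ratio.*

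Assuming P ≠ NP, every topology therefore falls into one of three classes.

| Routes | Example | Best polynomial-time ratio on subdivisions |
|---|---|---|
| One | Any tree | Arbitrarily close to 1 |
| $k\ge2$, separated | Cycle ($k=2$) | Between $k$ and $k+\sqrt{2k}+1$ |
| Not separated | Cycle through $b$, with $a$ attached at another vertex | No constant |

With one route, we can thus either find a mutually beneficial transfer or certify that none multiplies the donor's payoff by more than $1+\varepsilon$.

### A. Per-unit Costs and Comparison of Equilibria

For costs $\lambda\ge0$ with $\lambda_i+\lambda_j>0$ on every edge, define

$$p_{ij}=\frac{\lambda_j}{\lambda_i+\lambda_j},\quad x_{ij}=\frac{v_{ij}\lambda_j}{(\lambda_i+\lambda_j)^2},\quad S_i=\sum_jx_{ij},\quad U_i=\sum_jv_{ij}p_{ij}. \tag{2}$$

These are the formulas of [1]. We also allow zero costs, which occur when all opponents of a player abandon their contests with it. The budget condition is then

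$$S_i\le B_i,\quad\text{with equality if }\lambda_i>0. \tag{3}$$

**Lemma 1.** *System (3) has a unique solution, and (2) gives the winning probabilities of every Nash equilibrium. There is also a unique solution if the donor's condition is replaced by $\lambda_a=\mu$ for a given $\mu>0$. In both cases the probabilities are continuous in the budgets, and can be computed within $\delta$ in time polynomial in the length of the data and $\log(1/\delta)$.*

**Lemma 2.** *The following hold on every network.*

1. *$U_a^*$ is nondecreasing in $B_a$. Multiplying $B_a$ by $1+\eta$, with $0\le\eta\le1$, multiplies $U_a^*$ by at most $1+3\sqrt\eta$.*
2. *If $u_a(\tau)>u_a(0)$, then $u_b(\tau)>u_b(0)$.*

### B. Propagation of a Transfer along a Route

We vary the recipient's budget $\gamma$ in one of two settings:

- **Fixed budget:** there is one route, and the donor's budget is held at $\beta$.
- **Fixed cost:** the routes are separated, and the donor's cost is held at $\mu$.

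Take a route $b=i_0,i_1,\dots,i_m=a$ with edges $e_h=(i_{h-1},i_h)$. Let $P_h(\gamma)$ be the probability that $i_h$ wins $e_h$.

With fixed budget, let $R_h$ be the component of $i_h$ in $\mathcal G-e_h$. With fixed cost and $h<m$, let it be the component of $i_h$ in $\mathcal G-a-e_h$. In both settings $b\notin R_h$, since otherwise a second route would end in $e_m$. An item is *beyond* $e_h$ if it differs from $e_h$ and has an endpoint in $R_h$.

**Theorem 2.** *In either setting:*

1. *$P_1$ is nonincreasing in $\gamma$. For $h<m$ there are nondecreasing functions $\Theta_h$, independent of $\gamma$, such that*
$$P_{h+1}=\Theta_h\big(P_h(1-P_h)\big). \tag{4}$$
2. *Between any two values of $\gamma$, the changes $\Delta$ satisfy*
$$2\sum_{e\text{ beyond }e_h}v_e(\Delta p_e)^2\le v_{e_h}\big|\Delta\big(P_h(1-P_h)\big)\big|. \tag{5}$$
3. *On a compact interval of budgets, the maximum and minimum of $P_h$ are each attained at an endpoint or at a point where $P_j=1/2$ for some $j<h$.*

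Thus an interior extreme can always be produced by making some contest on the route even. Many different gifts may make a given contest even. By (5), all of them have the same effect beyond that contest, so it suffices to find one.

### C. Overview of Proof of Theorem 1

*1) Scanning a route.* Start with a list containing the endpoints of a rational interval $I$ of budgets. For $h=1,\dots,m-1$, check whether two listed points give values of $P_h$ on opposite sides of $1/2$. If so, bisect between them and add a point where $P_h\approx1/2$.

**Lemma 3.** *In either setting, the scan finds points at which $P_m$ is within $\delta$ of its minimum and maximum on $I$. For any rational $c\in P_m(I)$, at most one further bisection gives a point with $|P_m-c|\le\delta$. The time is polynomial in the length of the data and $\log(1/\delta)$.*

The algorithms run this scan over a geometric grid of donor budgets or costs.

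*2) Circuits of contests.* A *circuit* is an acyclic digraph with one source $b$, which is not a sink. Its nodes carry signals

$$X_b=B_b+\tau,\qquad X_j=\alpha_j-\sum_{i\to j}f_{ij}(X_i). \tag{6}$$

Each $f_{ij}(X)$ is $tX$, $t/X$ or $t\chi(X)$, where $t>0$ and $\chi(X)=(X-1)^2/X$. All coefficients are rational. A node with several outgoing arcs uses only linear ones.

The *contest graph* of a circuit places a new player, called a relay, in the middle of each arc and joins $a$ to every sink. For a positive vector $z$ indexed by the sinks, let

$$\Phi(z)=\max\Big\{\sum_j\frac{y_j}{y_j+z_j}:\ y\ge0,\ \sum_jy_j=1\Big\}.$$

**Lemma 4.** *Suppose a circuit has encoding length at most $N$, and its signals are at least $2^{-N}$ for $\tau\in[0,1/2]$. In time polynomial in $N$, one can choose values on its contest graph, and budgets for players other than $a,b$, with the following property. For every such $\tau$ and every donor budget $\beta\in[2^{-N},1/2]$,*

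$$U_a^*=c_0\,\Phi(\tilde X/\beta). \tag{7}$$

*Here $c_0>0$ is constant, and each $\tilde X_j-X_j$ has absolute value and Lipschitz constant in $(\tau,\beta)$ at most $2^{-N}$. All players other than sinks have cost at least $2^{-\mathrm{poly}(N)}$.*

For the lower bounds, different routes iterate slightly different folding maps. The size of the gift selects a sequence of signs. Two routes can favor the donor simultaneously only if those signs solve an instance of Partition.

## IV. Local Search on Line Graphs

The approximation scheme for one route works even though the donor's payoff can oscillate exponentially often.

**Proposition 1.** *For every $c>1$ and $\ell\ge1$, there is a game on a line of $4\ell+8$ players, with ends $a$ and $b$, such that:*

- *$u_a$ is strictly decreasing on $[0,0.8B_a]$;*
- *the set of mutually beneficial transfers has at least $2^\ell$ connected components that contain a transfer with $u_a(\tau)\ge c\,u_a(0)$.*

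In these games, continuous gradient ascent started anywhere in the first 80% of the budget leads to no transfer, and loses a factor of at least $c$.

**Remark 1.** The inapproximability results necessarily use data of widely different magnitudes. For integer data bounded by $T$, inequality (11) and the bounds in Appendix F show that a uniform grid of $\mathrm{poly}(n,T,1/\varepsilon)$ transfers gives ratio $1+\varepsilon$ on any graph. The algorithms of Theorem 1 are polynomial in $\log T$.

## V. Conclusions

For bilateral transfers, the routes between donor and recipient determine whether the design problem has an approximation scheme, only a constant ratio, or no constant ratio, assuming P ≠ NP.

Three questions remain open. The first is the exact ratio for separated routes, which lies between 2 and 5 on cycles. The second is whether the existence of a beneficial transfer can be decided exactly in polynomial time on trees. The third is whether the algorithms extend to many simultaneous recipients.

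## References

[1] G. Díaz-García, F. Bullo, and J. R. Marden, "Strategic coalitions in networked contest games," arXiv:2408.00883, 2024.

[2] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *J. Public Econ. Theory*, vol. 14, 2012.

[3] D. Rietzke and B. Roberson, "The robustness of 'enemy-of-my-enemy-is-my-friend' alliances," *Soc. Choice Welf.*, vol. 40, 2013.

[4] V. Shah, K. Paarporn, and J. R. Marden, "Inefficient alliance formation in coalitional Blotto games," arXiv:2409.06899, 2024.

[5] V. Shah and J. R. Marden, "Alliance mechanisms in General Lotto games," arXiv:2601.21319, 2026.

[6] E. Hakobyan, V. Shah, and J. R. Marden, "Forming alliances in the fog of war: A General Lotto perspective," arXiv:2610.00608, 2026.

[7] J. Franke and T. Öztürk, "Conflict networks," *J. Public Econ.*, vol. 126, 2015.

[8] J. Xu, Y. Zenou, and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *J. Econ. Theory*, art. 105571, 2022.

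[9] S. Cortes-Corrales and P. M. Gorny, "How strength asymmetries shape multi-sided conflicts," *Econ. Theory*, 2024.

[10] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li, and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

[11] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126, 2025.

[12] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[13] T. Puu, "Chaos in duopoly pricing," *Chaos, Solitons & Fractals*, vol. 1, 1991.

[14] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] H.-J. Lüthi, "On the solution of variational inequalities by the ellipsoid method," *Math. Oper. Res.*, vol. 10, 1985.

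[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

## Appendix

Write $V=\sum_ev_e$. A positive number is *moderate* if the absolute value of its logarithm is polynomially bounded in the length of the data. The letter $C$ denotes computable moderate bounds. When two cost vectors $\lambda,\lambda'$ are compared, $\Delta$ means unprimed minus primed.

### A. Two Identities for a Single Item

For an item $(i,j)$ of value $v$, put $s=\lambda_i+\lambda_j$, $p=p_{ij}$ and $q=1-p$. Then $\lambda_i=qs$, $\lambda_j=ps$, $x_{ij}=vp/s$ and $x_{ji}=vq/s$. Substituting and expanding gives

$$Q_{ij}:=-\Delta\lambda_i\Delta x_{ij}-\Delta\lambda_j\Delta x_{ji}=v\Big[2(\Delta p)^2+(pq'+qp')\frac{(\Delta s)^2}{ss'}\Big] \tag{8}$$

and, when $\lambda_i>0$,

$$-\frac{\Delta\lambda_i}{\lambda_i}\,v\,\Delta p-\Delta\lambda_j\Delta x_{ji}=v\Big[\Big(1+\frac{s'}{\lambda_i}\Big)(\Delta p)^2+pq'\frac{(\Delta s)^2}{ss'}\Big]. \tag{9}$$

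Suppose player $i$ satisfies (3) at both vectors. If its costs differ, its constraint is tight at the larger one. Hence

$$\Delta\lambda_i\Delta S_i\ge\Delta\lambda_i\Delta B_i. \tag{10}$$

Summing (8), we obtain

$$2\sum_ev_e(\Delta p_e)^2\le\sum_eQ_e=-\sum_i\Delta\lambda_i\Delta S_i\le-\sum_i\Delta\lambda_i\Delta B_i. \tag{11}$$

Only the last step uses (3). A donor with fixed cost contributes zero to these sums.

### B. Proof of Lemma 1

*Nash equilibria.* In equilibrium no item has two zero allocations, because either endpoint would gain by moving a small amount there. By concavity, a profile without such an item is an equilibrium exactly when there are $\lambda_i\ge0$ with

$$v_{ij}x_{ji}/(x_{ij}+x_{ji})^2\le\lambda_i,\quad\text{with equality if }x_{ij}>0.$$

If both allocations are positive, these conditions give (2). If $x_{ji}=0$, they give $\lambda_i=0$ and $x_{ij}\ge v_{ij}/\lambda_j$. Thus equilibria correspond to solutions of (3), with players of zero cost placing their surplus arbitrarily.

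*Existence.* Let $\bar\lambda=V/B_{\min}$. Let $\mathcal K$ be the part of the box $[0,\bar\lambda]^n$ where $\lambda_i+\lambda_j\ge v_{\min}/(4B_{\max})$ on all edges. With fixed cost, omit coordinate $a$ and the constraints on its edges.

The map $F=B-S$ is continuous on the compact convex set $\mathcal K$. So some $\lambda\in\mathcal K$ satisfies $\langle F(\lambda),z-\lambda\rangle\ge0$ for all $z\in\mathcal K$ [14].

Note that $\lambda_iS_i\le V/4$. If $S_i>B_i$, raising $\lambda_i$ would therefore be feasible and would violate this inequality. So $S_i\le B_i$. Since $x_{ij}+x_{ji}=v_{ij}/(\lambda_i+\lambda_j)$, all edge constraints of $\mathcal K$ are slack. Any positive $\lambda_i$ can then be lowered, which forces $S_i=B_i$. The same bounds show that every solution lies in $\mathcal K$ and has $\lambda_i\le V/(4B_i)$.

*Uniqueness.* Let $\lambda'$ be a solution and $\lambda\in\mathcal K$. We claim that

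$$\langle F(\lambda),\lambda-\lambda'\rangle\ge\sum_eQ_e\ge\|\lambda-\lambda'\|^2/C. \tag{12}$$

The first inequality follows from $\langle F(\lambda'),\lambda-\lambda'\rangle\ge0$. For the second, any item at $i$ gives $|\Delta\lambda_i|\le s|\Delta p|+q'|\Delta s|$. If $\lambda_i'=0$, then $q'=0$. Otherwise choose an item with $x'_{ij}\ge B_i/n$, so that $p'$ is moderate. Since $pq'+qp'\ge p'q'$, identity (8) bounds both terms by $C\sqrt{Q_{ij}}$. This proves (12). If $\lambda$ is also a solution, the left side of (12) is nonpositive, so $\lambda=\lambda'$. Continuity follows from (11).

*Computation.* We use the ellipsoid method, as in [16]. The explicit function

$$\Gamma(\lambda)=\max_{z\in[0,\bar\lambda]^n}\langle F(\lambda),\lambda-z\rangle$$

is $C$-Lipschitz on $\mathcal K$, vanishes at $\lambda'$, and is at least $\sum_eQ_e$. At a center outside $\mathcal K$, cut with a violated constraint. At a center in $\mathcal K$ with $\Gamma\le2v_{\min}\delta^2$, stop: by (8) the probabilities have the required accuracy. At any other center, cut with $\langle F(\lambda),z-\lambda\rangle\le0$.

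In the last case $\|\lambda-\lambda'\|\ge\delta^2/C$. By (12), after enlarging $C$, every cut retains the cube $\lambda'+[0,\delta^4/C]^n\subset\mathcal K$. The ellipsoid method reduces the volume below that of this cube in polynomial time [15, Ch. 3], so it must stop earlier. ∎

### C. Proof of Lemma 2

Let $T$ be a set of players with $\Delta\lambda_i\ne0$, and put $\kappa_i=\Delta\lambda_i/\max(\lambda_i,\lambda_i')$. Split

$$\Sigma=-\sum_{i\in T}\kappa_i\Delta U_i-\sum_{j\notin T}\Delta\lambda_j\Delta S_j$$

into contributions of items. An item with at most one endpoint in $T$ contributes at least $v(\Delta p)^2$. This follows from (8) or (9), exchanging the two vectors if necessary.

*Part 1.* Suppose every player other than $a$ satisfies (3) with the same budget at both vectors. Then

$$\lambda_a\ge\lambda_a'\ \Longrightarrow\ U_a\le U_a'. \tag{13}$$

For unequal costs, take $T=\{a\}$ and use (10). For equal costs, use (11). By (11), a larger budget gives a weakly smaller cost, so $U_a^*$ is nondecreasing.

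Put $\pi=\sum_jv_{aj}p_{aj}^2$, so that $U_a=\pi+\lambda_aS_a$. Suppose in addition that $\lambda_a\ge\lambda_a'$ and that $\lambda'$ is an equilibrium with donor budget $\beta'$. The triangle inequality for the norm $\sqrt\pi$, together with (11), gives

$$U_a'\le\Big(\sqrt\pi+\sqrt{(\lambda_a-\lambda_a')(\beta'-S_a)/2}\Big)^2+\lambda_a'\beta'. \tag{14}$$

If $\lambda$ is the equilibrium with budget $\beta=\beta'/(1+\eta)$, then $\lambda_aS_a=\lambda_a\beta$. Hence

$$U_a'\le U_a+\sqrt{2\eta\pi\lambda_a\beta}+\tfrac32\eta\lambda_a\beta\le(1+3\sqrt\eta)U_a.$$

*Part 2.* Let primes denote the game before the transfer. Take $T=\{i:\Delta\lambda_i\Delta B_i<0\}\subseteq\{a,b\}$. Then $\kappa_a>0$ if $a\in T$, and $\kappa_b<0$ if $b\in T$. An item joining two members of $T$ has $\Delta p_{ab}\le0$, so its contribution is nonnegative.

Since $\Delta U_a>0$, some item has $\Delta p_{aj}>0$. It cannot join two members of $T$, so $\Sigma>0$. By (10), $-\sum_{i\in T}\kappa_i\Delta U_i>0$. The term for $a$, if present, is negative. Therefore $b\in T$ and $\Delta U_b>0$. ∎

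### D. Proof of Theorem 2

Take $h$ for which $R_h$ is defined. Let $i=i_h$, and let $D$ be its total allocation in (2) to items other than $e_h$. Sum (8) over the items beyond $e_h$, and apply (10) to $R_h\setminus\{i\}$. This gives

$$0\le\sum_{e\text{ beyond }e_h}Q_e\le-\Delta\lambda_i\Delta D. \tag{15}$$

By (2) and (3), $v_{e_h}P_h(1-P_h)=\lambda_i(B_i-D)$, including when $\lambda_i=0$. If $\Delta\lambda_i>0$, then $\Delta D\le0$ and

$$v_{e_h}\Delta\big(P_h(1-P_h)\big)=-\lambda_i\Delta D+\Delta\lambda_i(B_i-D')\ge-\Delta\lambda_i\Delta D\ge0. \tag{16}$$

With (15) and symmetry, this proves (5).

Next let $j=i_{h-1}$, for any $1\le h\le m$. We claim that

$$\lambda_j\ge\lambda_j'\ \Longrightarrow\ P_h\ge P_h'. \tag{17}$$

This is immediate if $i_h$ has fixed cost. Otherwise suppose $P_h<P_h'$. Then $\lambda_j'>0$ and $\lambda_i>\lambda_i'$, so $D\le D'$ by (15). Also $x_{ij}=v_{e_h}P_h^2/\lambda_j<x'_{ij}$. Thus $S_i<B_i$ although $\lambda_i>0$, contradicting (3).

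By (11), $\lambda_b$ is nonincreasing in $\gamma$. By (17), so is $P_1$. If $P_h(1-P_h)$ is unchanged, (5) shows that $P_{h+1}$ is unchanged. If it strictly increases, (16) shows that $\lambda_{i_h}$ cannot decrease, and (17) shows that $P_{h+1}$ cannot decrease. This proves (4).

Finally, by induction, $P_h$ is monotone on any interval whose interior contains no point with $P_j=1/2$ for $j<h$. Part 3 follows by continuity. ∎

### E. Proof of Lemma 3

Evaluate probabilities within $\delta_0$. By (11), $|\Delta P_h|\le C\sqrt{|\Delta\gamma|}$. If two estimates lie on opposite sides of $c$, bisection therefore finds a point with $|P_h-c|\le2\delta_0$ in polynomially many steps.

Suppose the list attains the extremes of $P_h$ within $\delta_h$ before step $h$, and let $c\in P_h(I)$. If its estimates straddle $c$, bisect. If they do not, a listed point already satisfies $|P_h-c|\le\delta_h+\delta_0$. In both cases we obtain a point within $\delta_h+2\delta_0$ of the target.

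We have $\delta_1=0$. By Theorem 2, an extreme of $P_h$ occurs at an endpoint or where $P_j=1/2$ for some $j<h$. In the latter case, compare it with the point obtained at step $j$. The right side of (5) is at most $v_{e_j}(\delta_j+2\delta_0)^2$. Hence

$$\delta_h\le C\big(\max_{j<h}\delta_j+2\delta_0\big),$$

and $\delta_h\le(3C)^h\delta_0$ for $C\ge1$. It suffices to take $\delta_0=\delta(3C)^{-m-1}$. ∎

### F. Proof of Theorem 1, Parts 1 and 2

Let $\eta\le1/4$ be a power of two. Call $2^r(1+j\eta)$, for integers $r$ and $0\le j<1/\eta$, a *grid number*. Consecutive grid numbers have ratio at most $1+\eta$. An interval with moderate endpoints contains $\mathrm{poly}(L)/\eta$ of them. Write $U(\beta,\gamma)$ for the donor's equilibrium payoff at budgets $\beta,\gamma$.

The donor could spend everything on one item, so $u_a(0)\ge\underline u:=v_{\min}B_a/\sum_iB_i$. With $\bar\lambda$ computed from the original budgets, we also have

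$$U(\beta,\gamma)^2\le V\pi=V\sum_j\lambda_jx_{aj}\le V\bar\lambda\beta\qquad(\gamma\ge B_b).$$

Thus an optimal transfer exists and leaves the donor at least $\underline\beta=\underline u^2/(V\bar\lambda)$.

For each grid number $\beta\in[\underline\beta/2,B_a]$, we generate candidates $\gamma\in I_\beta=[B_b,B_b+B_a-\beta]$. By Lemma 2, the transfer $\gamma-B_b$ pays at least $U(\beta,\gamma)$. We evaluate all these transfers, and $\tau=0$, within $\eta\underline u$ and return the best. If $A\ge\underline u$ is their largest true payoff, the output pays at least $(1-2\eta)A$.

For the analysis, round the donor's budget after an optimal transfer down to a grid number $\beta$. The recipient's budget $\gamma^*$ lies in $I_\beta$, and

$$\mathrm{OPT}\le(1+3\sqrt\eta)\,U(\beta,\gamma^*). \tag{18}$$

*One route.* Scan $I_\beta$ with fixed budget $\beta$. Then bisect for every grid target $c\in[\eta\underline u/V,1/2]$ of $P_m$.

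Write $U=v_{e_m}P_m+W$, where $W$ is the payoff from the donor's other items. Then $W$ is a nonincreasing function of $P_m(1-P_m)$. This follows from (5) and (16), and from (13) applied to the subgraph on $R_m$.

Let $P^*=P_m(\gamma^*)$. If $P^*\ge1/2$, a maximizer of $P_m$ pays at least $U(\beta,\gamma^*)$. Otherwise let $\hat P$ be the largest number not exceeding $P^*$ among the targets and $\min_{I_\beta}P_m$. A point with $P_m=\hat P$ has $W\ge W(\gamma^*)$ and

$$v_{e_m}\hat P\ge v_{e_m}P^*/(1+\eta)-2\eta\underline u.$$

In either case, Lemma 3 supplies a candidate whose $P_m$ is within $\delta$ of the desired value. By (5), its payoff differs by at most $C\sqrt\delta$. Choosing $\delta$ so that this is at most $\eta\underline u$ gives

$$A\ge U(\beta,\gamma^*)/(1+\eta)-3\eta\underline u.$$

With (18) and a sufficiently small $\eta=\Theta(\varepsilon^2)$, this proves part 1.

*Separated routes.* There are fewer than $n$ routes, and graph search finds them. For each grid budget $\beta$ and each grid number $\mu\in[\underline u/B_a,4V/\underline\beta]$, scan every route over $I_\beta$ with fixed cost $\mu$. Let $U^\mu(\gamma)$ be the donor's payoff in that setting.

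Put $A_1=(1+\eta)A$, and choose a grid number $\mu$ with $A<\mu\beta\le A_1$. At any candidate $\gamma$ generated for $\beta$, the donor's equilibrium cost at budget $\beta$ is at most $U(\beta,\gamma)/\beta<\mu$. So (13) gives $U^\mu(\gamma)\le A$.

With fixed cost, the components of $\mathcal G-a$ do not interact. The donor's payoff from items on no route is therefore independent of $\gamma$. Each of its other $k$ items is nearly maximized by some candidate. Taking $\delta\le\eta\underline u/V$, we conclude that $U^\mu(\gamma^*)\le kA_1$.

Let $\mu^*$ be the donor's equilibrium cost at $(\beta,\gamma^*)$. If $\mu^*\ge\mu$, then (13) gives $U(\beta,\gamma^*)\le kA_1$. Otherwise put $z=\sqrt{(\mu-\mu^*)\beta}\le\sqrt{A_1}$. By (14),

$$U(\beta,\gamma^*)\le\big(\sqrt{kA_1}+z/\sqrt2\big)^2+A_1-z^2\le\big(k+\sqrt{2k}+\tfrac12\big)A_1.$$

With (18) and a sufficiently small $\eta=\Theta(k^{-2})$, this proves part 2. ∎

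### G. Proof of Lemma 4

Partition the players into stars. Each non-sink node is the center of a star whose leaves are its outgoing relays. The donor is the center of a star whose leaves are the sinks. Number the stars in topological order, with the donor's last. Each remaining edge, called a *link*, joins a relay to a node in a later star.

We use the following consequence of the chain rule. Consider polynomially many arithmetic operations and square roots, with values bounded by moderate numbers and with moderate denominators and radicands. Their composition has moderately bounded first and second derivatives on a neighborhood of moderate radius.

*Step 1: isolated stars.* Consider a star with unit values, center budget $X$ and leaf budgets $c_l$. Substitution in (3) shows that its costs are

$$\nu_0=\max_{J\ne\emptyset}\Big(\frac{\sum_{l\in J}\sqrt{c_l}}{X+\sum_{l\in J}c_l}\Big)^2,\qquad\nu_l=\big(\sqrt{\nu_0/c_l}-\nu_0\big)_+. \tag{19}$$

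For moderate budgets these are $C$-Lipschitz. If all $d$ leaves have budget $c$, the full set is the maximizer by a moderate margin. The costs are then smooth nearby, and

$$1/\nu_l=X/d+2c+dc^2/X.$$

*Step 2: gates.* Give each relay a budget $c$ and a weight $\sigma$ as follows, for a small $\epsilon_0>0$.

| Gate | $c$ | $\sigma$ | $\sigma/\nu_l$ |
|---|---|---|---|
| $tX$ | $\epsilon_0$ | $td$ | $tX+2td\epsilon_0+td^2\epsilon_0^2/X$ |
| $t/X$ | $1/\epsilon_0$ | $t\epsilon_0^2$ | $t/X+2t\epsilon_0+t\epsilon_0^2X$ |
| $t\chi(X)$ | $1$ | $t$ | $t\chi(X)+4t$ |

Give node $j\neq b$ the budget $\alpha_j$, plus $4t$ for each incoming gate of the third kind. Consider the recursion $\hat X_j=B_j-\sum_l\sigma_l/\nu_l$, where $l$ ranges over incoming relays and each center has budget $\hat X$. By the table, it extends smoothly to $\epsilon_0=0$, where it equals (6). Fix a moderate $\epsilon_0$ for which $\hat X-X$ and its derivative in $\tau$ are at most $2^{-N-1}$ in absolute value.

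*Step 3: the exact equilibrium.* Give the items of star $h$ value $\epsilon^h$. Give the link of a relay $l$ in that star value $\sigma_l\epsilon^h$.

For a small vector $z$ of corrections, process the stars in order using (19). Use effective budgets $c_l-z_l$ for relays and

$$\tilde X_j=B_j+z_j-\sum_l\sigma_l/\nu_l$$

for nodes other than $b$. The players $b$ and $a$ use $B_b+\tau$ and $\beta$.

On a ball $\|z\|_\infty\le1/C$, all resulting costs $\nu$ are bounded by $C$ and are $C$-Lipschitz in $(z,\tau,\beta)$. The costs of non-sinks are at least $1/C$. The $\tilde X_j$ do not involve the donor's star, so they have first and second derivatives bounded by $C$. None of these bounds depends on $\epsilon$.

For a link $(l,j)$ from star $h$ to star $h'$, put $\epsilon_l=\epsilon^{h'-h}\le\epsilon$. Define

$$\Psi_l(z)=\frac{\sigma_l\epsilon_l\nu_j}{(\nu_l+\epsilon_l\nu_j)^2},\qquad\Psi_j(z)=\sum_l\sigma_l\Big[\frac1{\nu_l}-\frac{\nu_l}{(\nu_l+\epsilon_l\nu_j)^2}\Big].$$

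Every term has a factor $\epsilon_l$. So $\Psi$ has size and Lipschitz constant in $(z,\tau,\beta)$ at most $C'\epsilon$, with $C'$ moderate. For a sufficiently small moderate $\epsilon$, it is a contraction of the ball. Its fixed point has size and Lipschitz constant in $(\tau,\beta)$ at most $2C'\epsilon$.

At the fixed point, put $\lambda_i=\epsilon^h\nu_i$ for $i$ in star $h$. By (2), each effective budget is exactly the true budget minus the allocations to links. Hence $\lambda$ satisfies (3) in the whole network.

The second-derivative bounds show that $\tilde X-\hat X$ has size and Lipschitz constant at most a moderate multiple of $\epsilon$. Choose $\epsilon$ to make this at most $2^{-N-1}$. Finally, the donor's payoff is a fixed power of $\epsilon$ times its payoff in a unit star with leaf budgets $\tilde X_j$. In that star each leaf spends its whole budget, which gives (7). ∎

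### H. Proof of Theorem 1, Part 3

We reduce from Partition, which is NP-complete [17]. Given positive integers $w_1,\dots,w_\ell$, it asks whether $\sum_h\varsigma_hw_h=0$ for some signs $\varsigma_h\in\{\pm1\}$. Let $\bar w=\sum_hw_h$.

*Step 1: parameters.* If the routes are separated, we use $k$ chains of signals and set $K=k$, $k_0=1$. Otherwise we use two chains and set $K=1$, $k_0=0$. The circuit will have $K$ sinks.

Fix a rational $\rho\in(0,1/4]$. Define $\xi$ by $K/(1+2K\xi)=k_0+\rho$, and put

$$\beta_1=\frac{\rho\xi}{10},\quad\omega=\frac{\rho^2}{60k},\quad\Lambda=\Big\lceil\frac{C_0k\ell\bar w}{\omega}\Big\rceil,\quad\zeta=\Lambda^{-2\ell-3},\quad M=\frac{100}{\zeta^2},$$

where $C_0$ is a sufficiently large absolute constant. Then $\xi\ge0.15$, $\beta_1<1/20$ and $2/\Lambda\le\beta_1/2$. Set $B_a=1/2$ and $B_b=1/2+\beta_1$.

*Step 2: signals.* Let $g(Y)=\frac12+\frac12\Lambda^2\chi(Y)$. Chain $r=0,1,\dots$ computes

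$$Y_0^r=B_b+\tau,\qquad Y_h^r=g(Y_{h-1}^r)+r\zeta w_h\Lambda^{h-\ell}\quad(1\le h\le\ell).$$

In the separated case, each chain feeds its own signal $Z=1+M\chi(Y_\ell^r)$. Otherwise there is one signal $Z=1+M\chi(Y_\ell^0)+M\chi(Y_\ell^1)$. Each $Z$ feeds a sink with signal

$$X=\xi-\xi(1-\omega)/Z\in[\omega\xi,\xi).$$

For $Y\ge1/2$, each step of a chain has value at most $\Lambda^2Y$ and slope at most $2\Lambda^2$ in absolute value. All signals are therefore moderate, and $|dY_\ell^r/d\tau|\le(2\Lambda^2)^\ell$.

A map $X\mapsto\alpha+f(X)$ is realized by two arcs, $X'=A_0-f(X)$ followed by $\alpha+A_0-X'$, where $A_0\ge1+\max f$ is moderate. The same device realizes the identity and the sum above.

*Step 3: embedding in $H$.* In the separated case, let $H_0$ be the union of the routes. Its edges away from $a$ are bridges of $H-a$, so $H_0-a$ is a tree. Orient it away from $b$ and put an identity on each edge. On each of the $k$ edges into $a$, put an identity followed by one chain, its signal $Z$ and its sink.

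Otherwise, some neighbor $j$ of $a$ has two distinct paths from $b$ in $H-a$. Follow the second from where it first leaves the first to the next vertex $w$ they share. Let $H_0$ consist of this detour, the first path and the edge $(j,a)$, oriented toward $a$. Begin each edge with an identity. Put the two chains on the edges entering $w$, compute $Z$ at $w$, and put the sink on $(j,a)$.

In both cases the contest graph is a subdivision of $H_0$, and no vertex of $H$ is a sink. Apply Lemma 4 with a polynomially large $N$ such that $2^{1-N}\le\min(\omega\xi,\beta_1)$.

Subdivide every remaining edge of $H$ with two adjacent players of budget 1. Insert one more player between this pair and each endpoint lying in $H_0$. Call these extra players, and the vertices of $H$ outside $H_0$, *blockers*. Give all new items value 1.

Assign cost $1/4$ to the players of budget 1 and cost 0 to the blockers. No two blockers are adjacent, and nobody spends against them. Their neighbors' costs are moderate, so sufficiently large moderate budgets for the blockers make (3) hold. Thus (7) remains valid on this subdivision of $H$. Rescale all values so that $c_0=1$.

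*Step 4: comparing chains.* Let $J=[1-2/\Lambda,1+2/\Lambda]$. Outside the interior of $J$ we have $g\ge2$, so a chain that leaves $J$ never returns.

Suppose $Y_\ell^r\in J$. For $h<\ell$, both $Y_h^r$ and $Y_{h+1}^r$ lie in $J$, and the shift between them is at most $\Lambda^{-2}$. Hence $\Lambda|Y_h^r-1|=1+O(1/\Lambda)$. For $y$ within $\Lambda^{-2}$ of $Y_h^r$, it follows that

$$g'(y)=\tfrac12\Lambda^2(1-y^{-2})=s_h\Lambda\big(1+O(1/\Lambda)\big),\qquad s_h=\operatorname{sign}(Y_h^r-1).$$

The implied constants are absolute. For another chain $r'$, induction with the mean value theorem gives

$$|Y_h^{r'}-Y_h^r|\le k\zeta\bar w\,2^h\Lambda^{h-\ell}\le\Lambda^{-2}.$$

Unrolling the same recursion yields

$$Y_\ell^{r'}-Y_\ell^r=(r'-r)\,\zeta\Big(\sum_{h=1}^\ell w_h\prod_{i=h}^{\ell-1}s_i+E\Big),\qquad|E|=O\Big(\frac{\ell\bar w}{\Lambda}\Big)\le\frac{\omega}{15k}. \tag{20}$$

Moreover, $g(1)=1/2$ and $g\ge2$ at both ends of $J$, so each half of $J$ maps over all of $J$. Choosing preimages backward shows that every sequence $(s_0,\dots,s_{\ell-1})$ occurs on chain 0 with $Y_\ell^0=1$. Since $Y_0^0=1+\beta_1-\beta$ for $\beta=1/2-\tau$, the corresponding transfer leaves $\beta\in[\beta_1/2,3\beta_1/2]$.

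*Step 5: transfers leaving $\beta\ge2\beta_1$.* Here $Y_0^r\notin J$, so $Y_\ell^r\ge2$ on every chain. Therefore $Z\ge M/2$ and $|dZ/d\tau|\le2M(2\Lambda^2)^\ell$. By the choice of $M$, both $|X-\xi|$ and $|dX/d\tau|$ are at most $\omega\xi$.

Each $\tilde X_j$ thus lies within $2\omega\xi$ of $\xi$ and is $2\omega\xi$-Lipschitz in $\tau$. Since $-\log\beta$ has slope at least 2, every $\tilde X_j/\beta$ strictly increases. Hence $u_a$ strictly decreases on this range. From $\Phi(z,\dots,z)=K/(1+Kz)$ we also obtain

$$k_0+\rho/2\le u_a(0)\le k_0+2\rho. \tag{21}$$

*Step 6: no partition exists.* If $M\chi(Y_\ell^r)<1$, then $|Y_\ell^r-1|<\zeta/5$. This cannot hold for two chains, because the signed sum in (20) is a nonzero integer. So all but at most $k_0$ sinks have $Z\ge2$, and hence $\tilde X_j\ge0.45\xi$.

For any $\tau$ and any $\beta\in[\beta_1/2,2\beta_1]$, these sinks together contribute at most $2\beta_1/(0.45\xi)<\rho/2$ to (7). The donor's payoff is then below $k_0+\rho/2$. By Lemma 2, this also holds for smaller $\beta$. Together with Step 5, this shows that every positive transfer harms the donor.

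*Step 7: a partition exists.* Normalize its signs so that $\varsigma_\ell=1$, and take $s_h=\varsigma_h\varsigma_{h+1}$ for $1\le h<\ell$. At the corresponding transfer, (20) gives $|Y_\ell^r-1|\le\zeta\omega/15$ for all $r$, with $Y_\ell^0=1$. Every sink then has $Z\le1+\omega$ and $\tilde X_j\le3\omega\xi$. So $\tilde X_j/\beta\le\rho/k$, and $u_a(\tau)\ge K/(1+\rho)$. By (21),

$$\frac{u_a(\tau)}{u_a(0)}\ge\frac{K}{(1+\rho)(k_0+2\rho)}>1. \tag{22}$$

By Lemma 2, this transfer is mutually beneficial.

Thus a mutually beneficial transfer exists exactly when a partition does. As $\rho\to0$, the bound (22) tends to $k$ for separated routes and to infinity otherwise. Given a ratio $c$ as in the theorem, choose $\rho$ so that (22) exceeds $c$. Evaluating the output of a ratio-$c$ algorithm with Lemma 1 then decides Partition. ∎

### I. Proof of Proposition 1

Use the construction of Appendix H with chain 0 alone, $k=K=1$, $k_0=0$ and all $w_h=1$, omitting the identities. The circuit is a path with $2\ell+3$ arcs, so its contest graph is a line of $4\ell+8$ players. Step 5 gives the first claim, since $2\beta_1<0.2B_a$.

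By Step 4, each of the $2^\ell$ sign sequences gives a transfer with $Y_\ell^0=1$. As in Step 7, it multiplies the donor's payoff by at least $1/(2\rho(1+\rho))$, which exceeds $c$ for small $\rho$.

Between two such transfers, some $Y_h^0$ with $h<\ell$ passes through 1. There $Y_{h+1}^0=1/2$, so $\chi(Y_\ell^0)\ge1/2$ and $Z\ge2$. The estimate in Step 6 shows that this intermediate transfer harms the donor. The $2^\ell$ transfers therefore lie in different components. ∎
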